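# A SHORT PROOF OF ASYMPTOTIC LINEARITY AND NORMALITY FOR THE ACCELERATED FAILURE TIME MODEL WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Nan, Kalbfleisch and Yu on the doubly weighted Gehan estimator for censored linear regression with missing covariates. The estimating function is an average over pairs of subjects, and moving the parameter a distance $r$ reorders a given pair with probability $O(r)$. Chebyshev's inequality, summed over dyadic values of $r$, then gives one expansion from which consistency, the root-$n$ rate and asymptotic linearity follow together. No result on empirical processes, martingales or convex random functions is used. The weights may be nonpredictable and of either sign, and the same expansion covers estimated weights.

**1. Introduction.** The accelerated failure time model describes a censored lifetime by a linear regression on a transformed time scale. If $T$ and $C$ are the failure and censoring times on that scale and $Z\in\mathbb R^d$ is a covariate, the model is

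$$T_i=\theta_0'Z_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $e_i$ has an unknown distribution function $F$ and is independent of $(Z_i,C_i)$. A complete observation is $X_i=(Y_i,\Delta_i,Z_i)$, with $Y_i=T_i\wedge C_i$ and $\Delta_i=1(T_i\le C_i)$. In case-cohort and other two-phase studies, part of $Z_i$ is measured only on a subsample, and subjects are weighted to compensate.

For complete observations, the large sample theory of rank estimators is due to Ritov [14], Tsiatis [16] and Ying [17]. It was carried over to case-cohort studies with predictable weights in [12]. Nan, Kalbfleisch and Yu [11] allowed the weights to depend on the outcome. Their main result, Theorem 3.3 there, gives asymptotic linearity and normality for the Gehan weight function. Its proof places two estimated nuisance functions in Donsker classes, linearizes each of them, and establishes consistency, rate and linearity in turn. Ding and Nan [3] noted that the Gehan weight removes the random denominator, and used the same method for unbounded covariates. Subcohorts drawn without replacement are treated in [2, 10].

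Another line of work starts from Fygenson and Ritov [4], who expressed the Gehan function as a monotone sum over pairs; see [18] for double weights. With nonnegative weights this sum is the gradient of a convex criterion [9], so that limit theorems for convex processes [1, 5] become available. Honoré and Powell [7] studied related pairwise estimators as minimizers of $U$-processes.

In this article, we keep the pairwise form and use only second moments. At distance $r$ from $\theta_0$, the increment of the estimating function has mean of order $r$ and variance $O(r/n)$. The error only has to be small relative to $r$, so a fixed number of test points suffices at each scale. The resulting Chebyshev bounds are $O\{1/(nr)\}$, and their sum over $r=2^jn^{-1/2}$ tends to zero. The device of using cells that grow with the distance from the true value is Huber's ([8], Lemma 3), and the projection of an average over pairs is Hoeffding's [6]. Our contribution is to show that short versions of these two arguments, both proved below, give the whole theorem.

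Section 2 puts the estimating function in pairwise form. Section 3 states the results for true and estimated weights, Section 4 compares the argument with earlier ones, and Section 5 contains the proofs.

**2. Doubly weighted Gehan estimating function.** Subject $i$ carries two weights, $\Omega_i$ and $W_i$. A typical choice for either is $R_i/\pi_i$, where $R_i$ indicates that $Z_i$ is fully observed and $\pi_i$ is the selection probability. Let $O_i$ consist of $X_i$, the weights and the variables that determine them. Subjects are independent and identically distributed. The estimating function of [11] is

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\Omega_i\,\hat\rho_n(Y_i-\theta'Z_i,\theta)\{Z_i-\hat\eta_n(Y_i-\theta'Z_i,\theta)\}\Delta_i, \tag{2.1}$$

where

$$\hat\rho_n(t,\theta)=\frac{\sum_jW_j1(Y_j-\theta'Z_j\ge t)}{\sum_jW_j},\qquad \hat\eta_n(t,\theta)=\frac{\sum_jW_j1(Y_j-\theta'Z_j\ge t)Z_j}{\sum_jW_j1(Y_j-\theta'Z_j\ge t)}.$$

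These estimate $\rho_0(t,\theta)=\Pr(Y-\theta'Z\ge t)$ and $\eta_0(t,\theta)=E(Z\mid Y-\theta'Z\ge t)$. The population version of (2.1) is

$$\Psi(\theta)=E[\rho_0(Y-\theta'Z,\theta)\{Z-\eta_0(Y-\theta'Z,\theta)\}\Delta].$$

The denominator of $\hat\eta_n$ cancels in the product $\hat\rho_n\hat\eta_n$, and we use the canceled form if that denominator is zero. The same convention applies to $\rho_0\eta_0$.

By a *kernel* we mean a measurable function $g=g(O_1,O_2)$, not necessarily symmetric, and we write

$$\mathbb U_ng=\frac1{n(n-1)}\sum_{i\ne j}g(O_i,O_j).$$

Put $c_i=C_i-\theta_0'Z_i$, $\varepsilon_i=Y_i-\theta_0'Z_i=e_i\wedge c_i$ and $D=Z_1-Z_2$. For $b\in\mathbb R^d$, define

$$k_b=\Delta_1D\,1(\varepsilon_1\le\varepsilon_2+b'D),\qquad h_b=\Omega_1W_2k_b,\qquad \mu(b)=Ek_b.$$

After the cancellation, (2.1) is a double sum whose diagonal terms vanish. Thus

$$\Psi_n(\theta_0+b)=\frac{n-1}{\sum_jW_j}\,\mathbb U_nh_b,\qquad \Psi(\theta_0+b)=\mu(b). \tag{2.2}$$

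**3. Asymptotic properties.** Two conditions are used.

CONDITION (C1). The covariate $Z$ and the parameter space $\Theta\ni\theta_0$ are bounded, and $F$ has a bounded continuous density $f$.

CONDITION (C2). The weights are bounded, and $E(\Omega\mid X)=E(W\mid X)=1$.

Both follow from the assumptions of [11], which takes $\Theta$ compact and imposes (C2) together with Conditions 1–3 of [17]. The bound on $\Theta$ is only a convenience, and it is removed at the end of Section 5.2.

Let $S=1-F$ and $d\Lambda_0=dF/S$, and abbreviate $\rho_0(t,\theta_0)$ and $\eta_0(t,\theta_0)$ to $\rho_0(t)$ and $\eta_0(t)$. Set

$$\varphi_1(X)=\rho_0(\varepsilon)\{Z-\eta_0(\varepsilon)\}\Delta,\qquad \varphi_2(X)=-\int\rho_0(t)\{Z-\eta_0(t)\}1(\varepsilon\ge t)\,d\Lambda_0(t),$$

and

$$A=E\{DD'\kappa(c_1\wedge c_2)\},\qquad \kappa(m)=\int_{-\infty}^mf(t)^2\,dt+\tfrac12S(m)f(m). \tag{3.1}$$

We write $\mathbb G_ng=n^{-1/2}\sum_i\{g(O_i)-Eg\}$. Probabilities are outer probabilities wherever measurability is in question.

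3.1. *Using true weights.*

THEOREM 3.1. *Under* (C1) *and* (C2)*, $\Psi$ is differentiable at $\theta_0$ with derivative $A$. Let $\hat\theta_n\in\Theta$ satisfy $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$.*

(i) *If $A$ is nonsingular, or if $\Pr(\Delta=1\mid Z)>0$ almost surely, then*

$$n^{1/2}\Psi_n(\hat\theta_n)=n^{1/2}\Psi_n(\theta_0)+A\,n^{1/2}(\hat\theta_n-\theta_0)+o_p(1). \tag{3.2}$$

(ii) *If $A$ is nonsingular, then*

$$n^{1/2}(\hat\theta_n-\theta_0)=-A^{-1}\mathbb G_n(\Omega\varphi_1+W\varphi_2)+o_p(1). \tag{3.3}$$

*The limit law is therefore normal, with mean zero and variance $\Sigma_0=A^{-1}\operatorname{Var}(\Omega\varphi_1+W\varphi_2)A^{-1}$.*

REMARK. This contains Theorem 3.3 of [11]. Part (i) is stated there without nonsingularity, although its proof starts from a rate obtained under that assumption. The second alternative in our part (i) covers the singular case. Indeed, Condition (A) of [11] gives $\Pr(\varepsilon\ge\tau\mid Z)\ge\xi>0$, where $\tau$ is the end of follow-up (see Section 6.1 there). If $F(\tau)>0$, then

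$$\Pr(\Delta=1\mid Z)\ge\Pr(e\le\tau\le c\mid Z)\ge F(\tau)\xi>0.$$

If $F(\tau)=0$, no failure occurs during follow-up, so $\Psi_n$ and $A$ vanish and (3.2) is trivial. We do not assume that $\Psi$ has a unique root, that $C$ has a density, or that $\rho_0$ and $\eta_0$ are differentiable.

3.2. *Using estimated weights.* As in [11], let $\Omega_i=W_i=W_i(\alpha_0)$, where $W_i(\alpha)=W(O_i;\alpha)$ and $\alpha$ is a Euclidean parameter. Let $\Psi_n^*$ be (2.1) with both weights replaced by $W_i(\hat\alpha_n)$. Write $\dot W$ for the gradient of $W(\alpha)$ at $\alpha_0$, and put

$$\varphi=\varphi_1+\varphi_2,\qquad B=-E(\varphi\dot W').$$

Efficiency of $\hat\alpha_n$ refers to the model for the sampling mechanism. This is a family of laws $P_\alpha$ for $O$, all giving $X$ its true law, with $E_\alpha\{W(\alpha)\mid X\}=1$. The family is differentiable in quadratic mean at the true value $\alpha_0$, with score $\ell$ and nonsingular information $E(\ell\ell')=V_0^{-1}$. The estimator is *efficient* if $n^{1/2}(\hat\alpha_n-\alpha_0)=V_0\mathbb G_n\ell+o_p(1)$.

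THEOREM 3.2. *Assume* (C1) *and* (C2)*, with $A$ nonsingular. Suppose that $W(\alpha)$ has two continuous, uniformly bounded derivatives near $\alpha_0$, and that $\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$. If $\hat\theta_n^*\in\Theta$ satisfies $\Psi_n^*(\hat\theta_n^*)=o_p(n^{-1/2})$, then*

$$n^{1/2}(\hat\theta_n^*-\theta_0)=-A^{-1}\{\mathbb G_n(W\varphi)-B\,n^{1/2}(\hat\alpha_n-\alpha_0)\}+o_p(1). \tag{3.4}$$

*If $\hat\alpha_n$ is efficient, the limit law is normal, with mean zero and variance $\Sigma_0-A^{-1}BV_0B'A^{-1}$.*

This gives Theorem 3.4 of [11]. Since $\Pr(\varepsilon\in dt,\Delta=1)=\rho_0(t)\,d\Lambda_0(t)$, the two terms that make up $B$ there are $-E(\varphi_2\dot W')$ and $-E(\varphi_1\dot W')$.

**4. Discussion.** The only uniform statement needed is Lemma 5.1, whose proof is a union bound. It replaces the Glivenko–Cantelli, Donsker preservation and equicontinuity arguments of [11]. There is no preliminary consistency proof, and neither $\hat\eta_n$ nor $\hat\rho_n$ is ever expanded.

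A proof by convexity also needs the variance of an average over pairs and the derivative of its mean. It then calls on a convergence theorem for convex functions, and must pass from the criterion to its subgradients to reach (3.2) for approximate roots. It requires nonnegative weights, which (C2) does not. Estimated weights take a further argument, because the criterion need not be convex in $\alpha$. Lemma 5.1 applies to the estimating function itself and treats $\alpha$ as additional coordinates.

The identity (2.2) is particular to the Gehan weight function, for which Theorems 3.3 and 3.4 of [11] are stated. We do not address the results and remarks in [11] on other weight functions, such as the logrank weight.

**5. Proofs.**

5.1. *Two lemmas.* Let $g$ be a bounded real kernel. Terms of $\mathbb U_ng$ with no common index are independent, and each ordered pair shares an index with $4n-6$ ordered pairs. Hence

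$$\operatorname{Var}(\mathbb U_ng)\le4Eg^2/n. \tag{5.1}$$

LEMMA 5.1. *Let $0\in\Gamma\subset\mathbb R^p$, and let $h_\gamma$, $\gamma\in\Gamma$, be bounded vector-valued kernels. Suppose there is a constant $K$ such that, for each $\nu\in\Gamma$ and $r>0$, some kernel $w_{\nu,r}$ satisfies*

$$|h_\gamma-h_\nu|\le w_{\nu,r}\le K\ \text{ whenever }|\gamma-\nu|\le r,\qquad Ew_{\nu,r}\le Kr.$$

*Then*

$$\sup_{\gamma\in\Gamma}\frac{|(\mathbb U_n-E)(h_\gamma-h_0)|}{|\gamma|+n^{-1/2}}=o_p(1).$$

PROOF. By considering each coordinate and its negative, we may take $h_\gamma$ real and omit the absolute value in the numerator. Fix $0<\delta<1$. For $r>0$, let $N_r$ be a maximal $\delta r$-separated subset of $\Gamma_r=\{\gamma\in\Gamma:|\gamma|\le r\}$. Comparison of volumes shows that it has at most $(3/\delta)^p$ points.

For $\nu\in N_r$, set $g_\nu=h_\nu-h_0+w_{\nu,\delta r}$. Since $|g_\nu|\le w_{0,r}+w_{\nu,\delta r}\le2K$, we have $Eg_\nu^2\le4K^2r$. Each $\gamma\in\Gamma_r$ is within $\delta r$ of some $\nu\in N_r$, and then $0\le g_\nu-(h_\gamma-h_0)\le2w_{\nu,\delta r}$. Consequently

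$$(\mathbb U_n-E)(h_\gamma-h_0)\le(\mathbb U_n-E)g_\nu+2K\delta r.$$

Chebyshev's inequality and (5.1) give

$$\Pr\Big\{\sup_{\gamma\in\Gamma_r}(\mathbb U_n-E)(h_\gamma-h_0)>(2K+1)\delta r\Big\}\le\Big(\frac3\delta\Big)^p\frac{16K^2}{\delta^2nr}.$$

The sum of these bounds over $r=2^jn^{-1/2}$, $j\ge0$, is $O(n^{-1/2})$. Every $\gamma$ lies in $\Gamma_r$ for one such $r\le2(|\gamma|+n^{-1/2})$. With probability tending to one, the supremum in the lemma is therefore at most $2(2K+1)\delta$, and $\delta$ is arbitrary. ∎

The second lemma concerns only the mean, and does not involve the weights.

LEMMA 5.2. *Under* (C1)*, $\mu(0)=0$ and $\mu(b)=Ab+o(|b|)$ as $b\to0$. Moreover, there is $\lambda>0$ such that*

$$v'\mu(tv)\ge\lambda\min(t,1) \tag{5.2}$$

*for all $t\ge0$ and all unit vectors $v$ in the range of $A$.*

PROOF. Condition on $(Z_1,c_1,Z_2,c_2)$, and put $s=b'D$, $m=c_1\wedge c_2$ and $u=c_1\wedge(c_2+s)$. Then $k_b=D\,1(e_1\le u,\ e_1\le e_2+s)$, and the event in this indicator has conditional probability

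$$\int_{-\infty}^uS(t-s)f(t)\,dt=\int_{-\infty}^mSf+s\int_{-\infty}^mf^2+(u-m)S(m)f(m)+o(s).$$

Here we have split the integral at $m$ and used $|u-m|\le|s|$. The remainder is at most $2|s|\sup f$ in absolute value, so by dominated convergence it contributes $o(|b|)$ to $\mu(b)$.

Multiply the display by $D$ and average it with the version in which the two subjects are interchanged. This does not alter the expectation. The interchange sends $(D,s,m,u)$ to $(-D,-s,m,u-s)$, so the three main terms average to $Ds\,\kappa(m)$. This proves the first assertion.

The matrix $A$ is symmetric and nonnegative definite, hence positive definite on its range. So there are $\lambda_0>0$ and $t_0\in(0,1]$ such that $v'\mu(tv)\ge\lambda_0t$ for $0\le t\le t_0$ and all unit $v$ in that range. Also,

$$v'k_{tv}=\Delta_1(v'D)\,1(\varepsilon_1-\varepsilon_2\le t\,v'D)$$

is nondecreasing in $t$, whatever the sign of $v'D$. Thus (5.2) holds with $\lambda=\lambda_0t_0$. ∎

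5.2. *Proof of Theorem 3.1.* Differentiability of $\Psi$ follows from (2.2) and Lemma 5.2. Suppose first that $A$ is nonsingular.

*Linearity.* Let $M$ bound $|D|$. If $|b-\nu|\le r$, then

$$|k_b-k_\nu|\le M\Delta_1\,1(|\varepsilon_1-\varepsilon_2-\nu'D|\le Mr). \tag{5.3}$$

When $\Delta_1=1$ we have $\varepsilon_1=e_1$, and $e_1$ is independent of $(\varepsilon_2,D)$. The right side of (5.3) therefore has mean at most $2M^2r\sup f$. Since the weights are bounded, Lemma 5.1 applies to $\{h_b:b\in\mathbb R^d\}$. By (C2), $Eh_b=\mu(b)$. With $\hat b=\hat\theta_n-\theta_0$, we obtain

$$\mathbb U_nh_{\hat b}=\mathbb U_nh_0+\mu(\hat b)+o_p(1)\,(|\hat b|+n^{-1/2}). \tag{5.4}$$

The factor $(n-1)/\sum_jW_j$ in (2.2) tends to one in probability, so the left side of (5.4) is $o_p(n^{-1/2})$. By (5.1), $\mathbb U_nh_0=O_p(n^{-1/2})$. Since $\Theta$ is bounded, (5.2) gives $|\mu(\hat b)|\ge\lambda_1|\hat b|$ for a constant $\lambda_1>0$. Hence

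$$\{\lambda_1-o_p(1)\}|\hat b|\le O_p(n^{-1/2}),$$

that is, $\hat b=O_p(n^{-1/2})$. By Lemma 5.2, (5.4) now reads

$$\mathbb U_nh_{\hat b}=\mathbb U_nh_0+A\hat b+o_p(n^{-1/2}). \tag{5.5}$$

Multiplying by $n^{1/2}(n-1)/\sum_jW_j$ gives (3.2).

*Normality.* For fixed $z$ and $t$, independence of $e$ and $(Z,c)$ gives

$$\rho_0(t)\{z-\eta_0(t)\}=E\{(z-Z)1(\varepsilon\ge t)\}=S(t)\,E\{(z-Z)1(c\ge t)\}.$$

The first equality shows that $E(k_0\mid O_1)=\varphi_1(X_1)$. Integrating over the value $t$ of $e_1$ and using the second, we find

$$E(k_0\mid O_2)=\int1(t\le\varepsilon_2)\,E\{(Z-z)1(c\ge t)\}\big|_{z=Z_2}\,dF(t)=\varphi_2(X_2).$$

In particular, $\varphi_1$ and $\varphi_2$ are bounded and have mean $\mu(0)=0$. By (C2), the bounded kernel

$$g=h_0-\Omega_1\varphi_1(X_1)-W_2\varphi_2(X_2)$$

satisfies $E(g\mid O_1)=E(g\mid O_2)=0$. Two terms of $\mathbb U_ng$ are then uncorrelated unless they involve the same two subjects, so $E|\mathbb U_ng|^2=O(n^{-2})$. It follows that

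$$n^{1/2}\mathbb U_nh_0=\mathbb G_n(\Omega\varphi_1+W\varphi_2)+o_p(1). \tag{5.6}$$

Equations (5.5) and (5.6) give (3.3), and the central limit theorem completes part (ii).

*Part* (i) *for singular $A$.* Assume that $q(Z)=\Pr(\Delta=1\mid Z)>0$ almost surely, and let $Av=0$. By (3.1), $(v'D)^2\kappa(c_1\wedge c_2)=0$ almost surely. On the event $\Delta_1\Delta_2=1$ we have $F(c_1\wedge c_2)\ge F(e_1\wedge e_2)>0$ almost surely, and hence $\kappa(c_1\wedge c_2)>0$. Therefore

$$0=E\{(v'D)^2\Delta_1\Delta_2\}=E\{(v'D)^2q(Z_1)q(Z_2)\},$$

and $v'D=0$ almost surely. So, almost surely, all differences $Z_i-Z_j$ lie in the range of $A$. Replacing $\hat b$ by its orthogonal projection on that range changes neither $\mathbb U_nh_{\hat b}$ nor $A\hat b$. Inequality (5.2) applies to the projection, and the proof of linearity goes through unchanged. ∎

REMARK. The bound on $\Theta$ can be dropped. For a unit vector $v$ and $t\ge t_1\ge1$, the indicators in $k_{tv}$ and $k_{t_1v}$ differ only if $t_1|v'D|\le|\varepsilon_1-\varepsilon_2|$. Thus $|v'(h_{tv}-h_{t_1v})|$ is at most a constant times $\min(1,|\varepsilon_1-\varepsilon_2|/t_1)$. Fix $t_1$ so large that this bound has mean below $\lambda/2$. By (5.1), (5.2) and Lemma 5.1, $v'\mathbb U_nh_{tv}\ge\lambda/2-o_p(1)$, uniformly over $t\ge t_1$ and unit $v$ in the range of $A$. With probability tending to one, the projection of $\hat b$ on that range therefore has norm below $t_1$, which is all the proof requires.

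5.3. *Proof of Theorem 3.2.* For $b\in\mathbb R^d$ and $a$ in a small ball about zero, let

$$h_{b,a}=W_1(\alpha_0+a)W_2(\alpha_0+a)k_b.$$

The weights are bounded and Lipschitz in $a$. Lemma 5.1 therefore applies with $\gamma=(b,a)$: for $w$, add $\min(r,1)$ to the right side of (5.3) and multiply by a constant. Expand the weights in $a$, and use $E|k_b-k_0|=O(|b|)$ together with the two conditional means of $k_0$ found above. This gives

$$
\begin{aligned}
Eh_{b,a}&=\mu(b)+E\{k_b(W_2\dot W_1+W_1\dot W_2)'\}a+O(|a|^2)\\
&=\mu(b)-Ba+O(|a||b|+|a|^2).
\end{aligned}
$$

At $\hat b=\hat\theta_n^*-\theta_0$ and $\hat a=\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$, we obtain

$$\mathbb U_nh_{\hat b,\hat a}=(\mathbb U_nh_0-B\hat a)+\mu(\hat b)+o_p(1)\,(|\hat b|+n^{-1/2}).$$

The left side is $o_p(n^{-1/2})$, because $n^{-1}\sum_jW_j(\hat\alpha_n)\to1$ in probability. We thus have (5.4) with $\mathbb U_nh_0$ replaced by $\mathbb U_nh_0-B\hat a$, which is again $O_p(n^{-1/2})$. The argument leading to (5.5), combined with (5.6), yields (3.4).

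Finally, let $\hat\alpha_n$ be efficient. The variance reduction is the one described by Pierce [13], and we verify it by the usual score identity (cf. [15]). Differentiability in quadratic mean gives $E_{\alpha_0+a}g=Eg+E(g\ell')a+o(|a|)$ for bounded $g$. Since $E_\alpha\{W(\alpha)\varphi\}=E\varphi=0$ for every $\alpha$, expansion at $\alpha_0$ yields

$$E(W\varphi\ell')=-E(\varphi\dot W')=B.$$

Hence $\operatorname{Var}(W\varphi-BV_0\ell)=\operatorname{Var}(W\varphi)-BV_0B'$. The conclusion follows from (3.4) and the central limit theorem. ∎
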